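# Vector Functions That Are Convexlike on Every Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous function from a convex subset of a Banach space to $R^m$, and let $P$ be a closed pointed convex cone. We determine when $f(C)+P$ is convex for every convex subset $C$. This is the exact condition for the theorem of the alternative to hold on all compact convex subsets with all right-hand sides. It is shown to be equivalent to a loop condition on segments. If the domain is open and $f$ has a Gâteaux derivative of rank at least two at a dense set of points, it is equivalent to quasiconvexity of all scalarizations of $f$. With no rank assumption, a function which is Hölder continuous of exponent $1/3$ on segments has the property if and only if, on each segment, it factors through a tree along whose arcs all scalarizations are quasiconvex. For $m\ge2$ and $P\ne\{0\}$, this fails for every exponent below $1/3$. Consequences for invexity and vector variational inequalities are derived.

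**Key Words.** Convexlike functions, theorems of the alternative, quasiconvexity, invexity, vector variational inequalities, real trees.

## 1. Introduction

Convexity enters vector optimization largely through one fact: the image of the feasible set, enlarged by the ordering cone, is convex. Theorems of the alternative, Lagrange duality, and linear scalarization then follow by separation. Functions with such an image are called convexlike, after Fan (Ref. 1). Much work on generalized convexity seeks wide classes of functions for which the conclusions of the convex theory survive (Refs. 2–6).

Throughout, $X$ is a real Banach space, $K\subset X$ is convex, and $f:K\to R^m$ is continuous. The cone $P\subset R^m$ is closed, convex, and pointed; $P=\{0\}$ is allowed. Its dual cone $P^*$ has nonempty interior, and
$$\lambda^Tp>0,\qquad \forall\lambda\in\operatorname{int}P^*,\quad \forall p\in P\setminus\{0\}.$$
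The functions $\lambda^Tf$, $\lambda\in P^*$, are the scalarizations of $f$. When all of them are quasiconvex, $f$ is called $*$-quasiconvex (Ref. 4).

For a convex set $C\subset K$ and $\operatorname{int}P\neq\varnothing$, the weak minimum problem and the associated vector variational inequality are

(VPC) find $a\in C$ such that $f(y)-f(a)\notin-\operatorname{int}P$, $\forall y\in C$;

(VVI) find $a\in C$ such that $\langle f'(a),y-a\rangle\notin-\operatorname{int}P$, $\forall y\in C$.

Here, $f'$ is the Gâteaux derivative. Yang (Ref. 2) studied these problems by means of $(\alpha,\phi,Q)$-invexity. In his Karush–Kuhn–Tucker sufficiency theorems for general cones and for proper efficiency, all objectives carry the same weight $\alpha^*(x,y)>0$. For $\phi(y,x)=y-x$ and $Q=P$, this condition reads
$$f(y)-f(x)\in\alpha^*(x,y)\langle f'(x),y-x\rangle+P,\qquad\forall x,y\in K.\tag{1}$$

Example 2.1 of Ref. 2 also asserts that $P$-convexity of $f$ is equivalent to convexity of $f(X)+P$. This is not correct, since every continuous scalar function has a convex image. It does suggest a converse problem, in which the feasible set is allowed to vary. We call $f$ **hereditarily $P$-convexlike** if $f(C)+P$ is convex for every convex set $C\subset K$, and we ask which functions have this property. The following sufficient condition is known; it is a consequence of Sion's minimax theorem (Ref. 7).

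**Theorem 1.1.** See Refs. 4–6. A continuous $*$-quasiconvex function is hereditarily $P$-convexlike.

The earlier work on the converse of which we are aware concerns $P=\{0\}$. Páles (Ref. 8) proved that a map which takes open segments into open segments and has a noncollinear range is linear fractional. In the other direction, Pach and Rogers (Ref. 9) constructed a plane-filling curve whose initial arcs have convex images. Paszkiewicz (Ref. 10) constructed one for which all subarcs have convex images.

In this paper, we solve the converse problem for general $P$ and obtain three main results.

(i) A continuous function is hereditarily $P$-convexlike exactly when, along segments, every excursion of a strictly positive scalarization above a level begins and ends at the same value of $f$.

(ii) If $K$ is open and $f'$ exists and has rank at least two on a dense set, no such excursion can occur. Thus the converse of Theorem 1.1 holds. If, in addition, $f$ is differentiable and invex and $P$ is polyhedral, the property is exactly condition (1).

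(iii) If $f$ is Hölder continuous of exponent $1/3$ on segments, the only way in which it can fail to be $*$-quasiconvex is by retracing its path in a tree. For $m\ge2$ and $P\ne\{0\}$, the exponent $1/3$ cannot be lowered.

The paper is arranged as follows. Section 2 contains examples and the loop characterization. Section 3 treats the rank condition, invexity, and (VVI). Section 4 proves the factorization through trees, and Section 5 shows that its exponent is sharp.

## 2. Hereditarily Convexlike Functions

We begin with some equivalent forms of the property and with examples.

**Remark 2.1.**

(i) Only segments need to be tested: $f$ is hereditarily $P$-convexlike if and only if
$$[f(x),f(y)]\subset f([x,y])+P,\qquad\forall x,y\in K.\tag{2}$$

(ii) Let $C$ be compact and convex, so that $f(C)+P$ is closed. By separation, this set is convex if and only if, for every $b\in R^m$, exactly one of the following holds:
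$$\exists x\in C:\ f(x)\in b-P;\qquad\qquad \exists\lambda\in P^*:\ \lambda^T(f(x)-b)>0,\ \forall x\in C.$$

(iii) For such $C$ and $P=R^m_+$, the set $f(C)+P$ is the epigraph of the optimal value of the problem
$$\min f_1(x),\qquad\text{s.t. }x\in C,\quad f_i(x)\le b_i,\ i=2,\dots,m.$$
Hence it is convex if and only if there is no Lagrange duality gap for any $b$.

**Example 2.1.** If $g$ is continuous and $P$-convex and $l$ is continuous, affine, and positive, then $g/l$ is $*$-quasiconvex. It need not be $P$-convex.

**Example 2.2.** Let $\psi:R\to R^m$ be continuous and $P$-convex, and let $u:K\to R$ be any continuous function. Since $u(C)$ is an interval, $\psi\circ u$ is hereditarily $P$-convexlike. In general, it is not $*$-quasiconvex.

**Example 2.3.** The two kinds of behavior can occur together. Let $K=R^2$ and $P=R^2_+$. Let $b\ge0$ be continuous and vanish for $x_2\ge0$. Put
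$$g(x)=(x_1,\ x_1+\max\{x_2,0\}^2),\qquad f(x)=g(x)+b(x)(1,1).$$
Relation (2) is clear if $x$ and $y$ lie on the same side of the line $x_2=0$. Suppose that $x_2<0<y_2$, and let $z\in[x,y]$ have $z_2=0$. If $y_1\ge x_1$, one of the diagonal points $f(x),f(z)$ lies below both $f(x)$ and $f(y)$. If $y_1<x_1$, then $f([x,y])\supset g([x,y])$, while $f\ge g$ and $g$ is $P$-convex. So (2) holds in both cases.

A curve means a continuous map of a compact interval. We regard the restriction of $f$ to a segment as a curve.

**Definition 2.1.** A *lower half-space* is a set $H=\{z\in R^m:\lambda^Tz\le c\}$ with $\lambda\in\operatorname{int}P^*$; for $P=\{0\}$, this includes $\lambda=0$. An *excursion* of a curve $\gamma$ from $H$ is an interval $(a,b)$ such that
$$\gamma(a),\gamma(b)\in H,\qquad \gamma(t)\notin H,\quad a<t<b.$$
The curve has the *loop property* if $\gamma(a)=\gamma(b)$ for every excursion from every lower half-space.

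**Remark 2.2.** Let $\gamma$ be a curve in a metric space, and let $S$ be a nonempty closed set of times. Suppose that $\gamma$ takes equal values at the two ends of each gap of $S$. Define a map on $[\min S,\max S]$ to be $\gamma$ on $S$ and constant on the closure of each gap. Its oscillation on any interval is at most that of $\gamma$, so it is a curve, with image $\gamma(S)$. We call it the *trace* of $\gamma$ on $S$.

**Theorem 2.1.** A continuous function $f$ is hereditarily $P$-convexlike if and only if its restriction to every segment has the loop property.

**Proof.** Let $\gamma$ be such a restriction, and let $(a,b)$ be an excursion from a lower half-space $H$. Then
$$(\gamma([a,b])+P)\cap H=\{\gamma(a),\gamma(b)\}.$$
If $f$ is hereditarily $P$-convexlike, this set is convex, so $\gamma(a)=\gamma(b)$.

Conversely, let $\gamma$ be any curve with the loop property, and let $\Gamma$ be its image. We proceed in three steps. The first is the connectedness argument familiar from proofs of minimax theorems (Ref. 11).

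*Step 1. If $\Gamma$ misses the intersection of two lower half-spaces $H_0,H_1$, then it misses a lower half-space containing $H_0\cap H_1$.*

For $\theta\in[0,1]$, define $H_\theta$ by the convex combination of the inequalities defining $H_0$ and $H_1$. Then
$$H_0\cap H_1\subset H_\theta\subset H_0\cup H_1.$$
Suppose that every $\Gamma\cap H_\theta$ is nonempty. By Remark 2.2, it is connected. So it lies in exactly one of the disjoint compact sets $\Gamma\cap H_0$ and $\Gamma\cap H_1$. The sets
$$\{\theta:\Gamma\cap H_\theta\cap H_i\ne\varnothing\},\qquad i=0,1,$$
are then nonempty, closed, and disjoint, and they cover $[0,1]$. This is impossible.

*Step 2. If $\Gamma$ meets a lower half-space $H_0$, the trace $\gamma_0$ of $\gamma$ on $\gamma^{-1}(H_0)$ has the loop property.*

Let $(a,b)$ be an excursion of $\gamma_0$ from a lower half-space $H_1$. Since $\gamma_0$ is not locally constant at $a$ or $b$, these times lie in $\gamma^{-1}(H_0)$. Thus $\gamma(a),\gamma(b)\in H_0\cap H_1$, and $\gamma$ misses this intersection on $(a,b)$.

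For $a<a'<b'<b$, Step 1 gives a lower half-space $H\supset H_0\cap H_1$ which misses $\gamma([a',b'])$. Hence $\gamma$ has an excursion $(a'',b'')$ from $H$ with $a\le a''<a'$ and $b'<b''\le b$. We have $\gamma(a'')=\gamma(b'')$. Letting $a'\to a$ and $b'\to b$, we obtain $\gamma(a)=\gamma(b)$.

*Step 3. Step 1 holds for any finite family $H_0,\dots,H_k$.*

We use induction on $k$ and may assume that $\Gamma$ meets $H_0$. The curve $\gamma_0$ misses $H_1\cap\dots\cap H_k$. By Step 2 and the induction hypothesis, it misses a lower half-space $H'$ containing this intersection. Then $\Gamma$ misses $H_0\cap H'$, and Step 1 applies.

Now let $z\notin\Gamma+P$. The compact set $\Gamma$ misses $z-P$, which is an intersection of lower half-spaces. So it misses a finite subintersection. By Step 3, it misses a half-space containing $z$, and thus $z\notin\operatorname{co}\Gamma$. This proves (2). □

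The scalarizations of a $*$-quasiconvex function have no excursions, so Theorem 2.1 contains Theorem 1.1. It also reduces the property to pairs of scalarizations.

**Corollary 2.1.** A continuous function $f$ is hereditarily $P$-convexlike if and only if $(\lambda^Tf,\mu^Tf)$ is hereditarily $R^2_+$-convexlike for all $\lambda,\mu\in P^*$.

**Proof.** Necessity follows from (2). Conversely, let $(a,b)$ be an excursion of a restriction $\gamma$ from a lower half-space with normal $\lambda$. For small $e\in R^m$, apply Theorem 2.1 to the pair of scalarizations given by $\lambda+e$ and $\lambda-e$. This yields $e^T\gamma(a)=e^T\gamma(b)$. Hence $\gamma(a)=\gamma(b)$. □

## 3. Quasiconvexity, Invexity, and Vector Variational Inequalities

In several variables, the loop conditions on different segments interact. We first extend them from segments to polygonal paths.

**Lemma 3.1.** Let $f$ be hereditarily $P$-convexlike, $\lambda\in\operatorname{int}P^*$, and $u=\lambda^Tf$. Consider a polygonal path in $\operatorname{co}\{x\in K:u(x)\le c\}$. If $u=c$ at its two ends and $u>c$ elsewhere on it, then $f$ takes the same value at its two ends.

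**Proof.** The path lies in a polytope $D\subset K$ whose vertices satisfy $u\le c$. Give the span of $D$ a Euclidean norm $|\cdot|$, and put
$$Z=\{x\in D:u(x)\le c\}.$$
Then $Z$ is compact and $\operatorname{co}Z=D$. By Theorem 2.1,
$$p,q\in Z,\quad (p,q)\cap Z=\varnothing\quad\Longrightarrow\quad f(p)=f(q).\tag{3}$$

For $z\in D$, put $\psi(z)=f(p)$, where $p$ is a point of $Z$ nearest to $z$. By (3), the choice of $p$ is immaterial. By compactness, $\psi$ is continuous, and $\psi=f$ on $Z$. It suffices to show that $\psi$ is locally constant on $D\setminus Z$.

Suppose instead that $z_n\to z\in D\setminus Z$ and $\psi(z_n)\ne\psi(z)$. Let $p_n\in Z$ be nearest to $z_n$. Passing to a subsequence, we may assume that $p_n$ converges to a point nearest to $z$. We take this point as the origin. Then
$$|y|^2\ge2y^Tz,\qquad\forall y\in Z.$$
Since $z\in\operatorname{co}Z$, the set $\{y\in Z:y^Tz>0\}$ is nonempty. On this set,
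$$|y|^{3/2}/y^Tz\ge2|y|^{-1/2}.$$
The sublevel sets of the ratio on the left are therefore compact, and it attains a minimum $\kappa$ at some point $q$. The open convex set
$$E=\{y:|y|^{3/2}<\kappa\,y^Tz\}$$
misses $Z$ and contains the open segment $(0,q)$. So $f(q)=f(0)$.

Fix $s\in(0,1)$ so small that $|sq-z|<|z|$. For large $n$, the point $w_n=(1-s)p_n+sq$ lies in $E$. It also lies in the open ball with center $z_n$ and radius $|z_n-p_n|$, which misses $Z$. Thus $(p_n,w_n]$ lies in this ball, and $[w_n,q)$ lies in $E$. By (3),
$$\psi(z_n)=f(p_n)=f(q)=f(0)=\psi(z),$$
a contradiction. □

**Theorem 3.1.** Let $K$ be open, and let $f$ be hereditarily $P$-convexlike. Assume that $f$ is Gâteaux differentiable at $a$ and that $\operatorname{rank}f'(a)\ge2$. Then
$$\lambda^Tf(a)\le\max\{\lambda^Tf(y),\lambda^Tf(z)\}\tag{4}$$
whenever $\lambda\in P^*$ and $a\in[y,z]\subset K$.

**Proof.** Suppose that (4) fails. After perturbing $\lambda$, we may assume that $\lambda\in\operatorname{int}P^*$ and that $u=\lambda^Tf$ satisfies $u'(a)\neq0$. The open set $\operatorname{co}\{x\in K:u(x)<u(a)\}$ contains a ball about $a$, say of radius $\delta$.

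The nonempty open set
$$\Omega=\{w\in X:\|w\|<\delta,\ \langle u'(a),w\rangle>0\}$$
is the union of the relatively closed sets
$$\Omega_k=\{w\in\Omega:u(a+tw)\ge u(a)+t/k,\ 0\le t\le1/k\},\qquad k=1,2,\dots.$$
By Baire's theorem, some $\Omega_k$ contains an open ball $O$.

Let $u(a)<c<u(a)+1/k^2$. For $w\in O$, let $t_w$ be the last $t\in[0,1/k]$ with $u(a+tw)=c$. Then
$$0<t_w\le k(c-u(a)).$$
For $w,v\in O$, Lemma 3.1 applies to the path with vertices
$$a+t_ww,\qquad a+w/k,\qquad a+v/k,\qquad a+t_vv.$$
Consequently, the vector
$$[f(a+t_ww)-f(a)]\,/\,[u(a+t_ww)-u(a)]$$
does not depend on $w\in O$. Letting $c\downarrow u(a)$, we find that $\langle f'(a),w\rangle/\langle u'(a),w\rangle$ is constant on $O$. Hence $f'(a)$ has rank one, a contradiction. □

**Theorem 3.2.** Let $K$ be open, and assume one of the following:

(i) $f$ has a Gâteaux derivative of rank at least two at a dense set of points;

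(ii) at most countably many fibers $f^{-1}(w)$ disconnect an open convex subset of $K$.

Then $f$ is hereditarily $P$-convexlike if and only if it is $*$-quasiconvex.

**Proof.** Suppose that $f$ is hereditarily $P$-convexlike, but that (4) fails for some $a\in[y,z]$ and $\lambda\in P^*$. We may take $\lambda\in\operatorname{int}P^*$. Put $u=\lambda^Tf$.

The failure persists under small translations of the three points. Under (i), this contradicts Theorem 3.1.

Under (ii), choose $c_1$ with $\max\{u(y),u(z)\}<c_1<u(a)$, and put
$$U=\operatorname{co}\{x\in K:u(x)<c_1\}.$$
For $c_1<c<u(a)$, let $W$ be the component of $U\cap\{u>c\}$ containing $a$. The points of $U\cap\partial W$ which can be reached from $W$ along a segment are dense in $U\cap\partial W$. Any two of them are joined by a polygonal path through $W$. By Lemma 3.1, $f$ has a constant value $w_c$ on $U\cap\partial W$.

The fiber $f^{-1}(w_c)$ separates $a$ from $y$ in $U$. Since $\lambda^Tw_c=c$, there are uncountably many such fibers, a contradiction. The opposite implication is Theorem 1.1. □

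**Remark 3.1.** For a real-analytic function, (i) holds as soon as the rank is at least two at one point. Condition (ii) needs no differentiability; it holds for every locally injective $f$ when $\dim X\ge2$. Examples 2.2 and 2.3 show that some such assumption is necessary.

Recall that a Gâteaux differentiable $f$ is invex if there is a kernel $\phi:K\times K\to X$ such that
$$f(y)-f(x)\in\langle f'(x),\phi(y,x)\rangle+P,\qquad\forall x,y\in K.$$
The passage from quasiconvexity to pseudoconvexity in the next proof is classical (Ref. 12).

**Theorem 3.3.** Let $K$ be open.

(i) Let $f$ be hereditarily $P$-convexlike, and let $\operatorname{int}P\ne\varnothing$. Assume that $f'(a)$ exists, has rank at least two, and satisfies $\lambda^Tf'(a)\ne0$ for all $\lambda\in P^*\setminus\{0\}$. Then, for every convex $C\subset K$ containing $a$, the point $a$ solves (VVI) if and only if it solves (VPC).

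(ii) Let $P$ be polyhedral, and let $f$ be Gâteaux differentiable, with rank at least two on a dense set. Then (1) holds for some $\alpha^*>0$ if and only if $f$ is both invex and hereditarily $P$-convexlike.

**Proof.** Suppose that (4) holds at $a$ for $u=\lambda^Tf$ and all segments through $a$, and that $u'(a)\neq0$. We claim that
$$u(y)<u(a)\quad\Longrightarrow\quad\langle u'(a),y-a\rangle<0.\tag{5}$$
A positive derivative would contradict (4), with $z=a-t(y-a)$ and small $t>0$. So the derivative is nonpositive. The same holds for all points near $y$. Since $u'(a)\ne0$, (5) follows.

(i) If $f(y)-f(a)\in-\operatorname{int}P$, apply (5) to every nonzero $\lambda\in P^*$. This gives $\langle f'(a),y-a\rangle\in-\operatorname{int}P$. Conversely, the latter inclusion gives $f(a+t(y-a))-f(a)\in-\operatorname{int}P$ for small $t>0$.

(ii) Condition (1) gives invexity, with kernel $\alpha^*(x,y)(y-x)$. It also gives $*$-quasiconvexity: apply (1) at an interior maximum of a scalarization on a segment.

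Conversely, $f$ is $*$-quasiconvex by Theorem 3.2. By invexity, stationary points of scalarizations are global minima. So (5) holds at every point and for every $\lambda\in P^*$. Put
$$d=f(y)-f(x),\qquad e=\langle f'(x),y-x\rangle.$$
For $\lambda\in P^*$, the inequality $\lambda^Te\ge0$ implies $\lambda^Td\ge0$. By Farkas' lemma, $d-\alpha e\in P$ for some $\alpha\ge0$.

Suppose that $\alpha=0$. Quasiconvexity shows that $\lambda^Te>0$ implies $\lambda^Td>0$. Testing on the finitely many generators of $P^*$, we obtain $d-\alpha^*e\in P$ for small $\alpha^*>0$. □

## 4. Factorization through Trees

We now drop all assumptions on rank. A *tree* is a compact metric space in which any two points are joined by exactly one arc, this arc being isometric to an interval.

**Definition 4.1.** A curve $\gamma$ in $R^m$ is *tree-quasiconvex* if $\gamma=g\circ\pi$, where $\pi$ is a curve in a tree $T$, the map $g:T\to R^m$ is continuous, and $\lambda^Tg$ is quasiconvex along every arc of $T$ for every $\lambda\in P^*$.

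**Theorem 4.1.** Let $f$ be Hölder continuous of exponent $1/3$ on each segment in $K$. Then $f$ is hereditarily $P$-convexlike if and only if its restriction to each segment is tree-quasiconvex.

The proof needs two lemmas. The first says that a convex function cannot be lowered by changes which are too well localized. Its exponent is that of the cubic bound on mass movement in Ref. 13. To reach the exponent $1/3$ itself, we use a comparison with an intermediate graph, suggested by the treatment of characteristics in Ref. 14.

**Lemma 4.1.** Let $U$ be a nondegenerate compact interval. Let $h_t:U\to R$, $0\le t\le1$, be convex and 1-Lipschitz, and let $h_t$ be continuous and nonincreasing in $t$. Assume that, for $s<t$, the function $h_s-h_t$ vanishes outside an interval of length at most $A(t-s)^{1/3}$. Then $h_0=h_1$.

**Proof.** Fix $M>\max h_0$, and consider the increasing convex bodies
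$$B_t=\{(r,y):r\in U,\ h_t(r)\le y\le M\}.$$
We write $|G|$ for area and $\operatorname{per}$ for perimeter. By Crofton's formula (Ref. 15), there is a measure on lines under which the lines meeting any convex body $B$ have measure $\operatorname{per}B$.

For a line $L$ which meets $B_1$ but not $B_0$, let $\tau(L)$ be the first time at which it meets $B_t$. Let $z(L)$ be the lexicographically least point of $L\cap B_{\tau(L)}$. These are Borel functions of $L$. The image of the line measure under $z$ is a finite Borel measure $\nu$ on $B_1\setminus B_0$.

Divide $[0,1]$ into $N$ equal steps, with $N$ so large that $\rho=AN^{-1/3}$ is less than the length of $U$. For one step $[s,t]$, let $\bar B$ be the body associated with $(h_s+h_t)/2$, and put
$$b=h_s-h_t,\qquad G=B_t\setminus B_s,\qquad G^+=\bar B\setminus B_s,\qquad G^-=B_t\setminus\bar B.$$
Then $|G^+|=|G^-|$. The $N$ sets $G$ partition $B_1\setminus B_0$, and their diameters are $O(\rho)$.

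We have $z(L)\in G$ exactly when $L$ meets $B_t$ but not $B_s$. If $z(L)\in G^+$, then $L$ also meets $\bar B$. Therefore,
$$\nu(G)=\operatorname{per}B_t-\operatorname{per}B_s,\qquad\nu(G^+)\le\operatorname{per}\bar B-\operatorname{per}B_s.$$
The second derivative of $\sqrt{1+p^2}$ is at least $2^{-3/2}$ on $[-1,1]$. Hence
$$\nu(G^-)-\nu(G^+)\ge\operatorname{per}B_s+\operatorname{per}B_t-2\operatorname{per}\bar B\ge\frac1{12}\int_U(b')^2.$$
The function $b$ is supported in an interval of length at most $\rho$ and vanishes at one end of it. So the Cauchy–Schwarz inequality gives
$$|G|^2=\Big(\int_Ub\Big)^2\le\rho^3\int_U(b')^2\le\frac{12A^3}{N}\,[\nu(G^-)-\nu(G^+)].\tag{6}$$

Let $\varepsilon>0$. Decompose $\nu$ into a part with density $\varphi$ and a singular part. Choose a continuous, compactly supported $\varphi_0$ with $\|\varphi-\varphi_0\|_{L^1}<\varepsilon$. Choose a compact set $Z$ of area zero which carries all but $\varepsilon$ of the singular part.

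The sets $G$ which meet $Z$ have total area tending to zero as $N\to\infty$. Let $\sum'$ denote summation over the other sets. Since $|G^+|=|G^-|$ and $\varphi_0$ is uniformly continuous,
$$\sum\nolimits'[\nu(G^-)-\nu(G^+)]\le2\varepsilon+o(1).$$
By (6),
$$\Big(\sum\nolimits'|G|\Big)^2\le N\sum\nolimits'|G|^2\le24A^3\varepsilon+o(1).$$
Letting $N\to\infty$ and then $\varepsilon\to0$, we get $|B_1\setminus B_0|=0$. Thus $h_0=h_1$. □

For a plane curve $\zeta$ and a compact interval $I$, let $\operatorname{Min}(I)$ be the set of minimal points of $\zeta(I)$ with respect to $R^2_+$.

**Lemma 4.2.** Let $\zeta$ be hereditarily $R^2_+$-convexlike and Hölder continuous of exponent $1/3$. If $I\subset J$ and $\operatorname{Min}(I)$ has more than one point, then
$$\operatorname{Min}(I)\subset\operatorname{Min}(J).$$

**Proof.** We may enlarge $I$ at one end at a time, and we may reverse time. So let $I=[0,t_0]$ and $J=[0,1]$. Use the coordinates
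$$\xi=\zeta_1-\zeta_2,\qquad\eta=\zeta_1+\zeta_2.$$
In these coordinates, $\zeta([0,t])+R^2_+$ is the epigraph of
$$h_t(r)=\min_{0\le s\le t}\{\eta(s)+|r-\xi(s)|\}.$$
These functions are convex and 1-Lipschitz in $r$, and they are continuous and nonincreasing in $t$.

Let $(-\infty,r_-]$ and $[r_+,\infty)$ be the largest intervals on which $h_{t_0}$ has slopes $-1$ and $1$, respectively. Then $\operatorname{Min}(I)$ is the graph of $h_{t_0}$ over $[r_-,r_+]$, and $r_-<r_+$. It suffices to prove that $h_1=h_{t_0}$ on $(r_-,r_+)$.

Fix $r_0\in(r_-,r_+)$. Let $t_1$ be the last time at which $h_t(r_0)=h_{t_0}(r_0)$, and suppose that $t_1<1$. Every subgradient of $h_{t_1}$ at $r_0$ is also a subgradient of $h_{t_0}$ there, so it lies in $(-1,1)$. Limits of subgradients are subgradients. Hence there are $t_2>t_1$ and a compact interval $U$ about $r_0$ such that, for $t_1\le t\le t_2$, all subgradients of $h_t$ on $U$ lie in $(-1,1)$.

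For $t_1\le s<t\le t_2$, the function $h_t$ is the minimum of $h_s$ and a function whose slope is $\pm1$ outside $\xi([s,t])$. Consequently,
$$h_s=h_t\quad\text{on }U\setminus\xi([s,t]).$$
Lemma 4.1 now gives $h_{t_2}(r_0)=h_{t_1}(r_0)$, contrary to the choice of $t_1$. □

**Proof of Theorem 4.1.** Suppose first that $\gamma=g\circ\pi$ is tree-quasiconvex. Let $(a,b)$ be an excursion from a lower half-space $H$. The arc from $\pi(a)$ to $\pi(b)$ lies in $\pi([a,b])$. By quasiconvexity, it also lies in $g^{-1}(H)$. So it lies in $\{\pi(a),\pi(b)\}$, which forces $\pi(a)=\pi(b)$. Sufficiency now follows from Theorem 2.1.

For necessity, let $\gamma:[0,1]\to R^m$ be hereditarily $P$-convexlike and Hölder continuous of exponent $1/3$. By Corollary 2.1, Lemma 4.2 applies to every pair of its scalarizations.

Choose $\mu\in\operatorname{int}P^*$ at which the concave function $\mu\mapsto\min_t\mu^T\gamma(t)$ is differentiable. Then $\mu^Tz$ has a unique minimizer on $\gamma([0,1])$. Put
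$$u=\mu^T\gamma,\qquad c_0=\min u.$$

*Step 1. If $u(a)=u(b)=\min_{[a,b]}u$, then $\gamma(a)=\gamma(b)$.*

Otherwise, take a small nonzero multiple $e$ of $\gamma(a)-\gamma(b)$, and consider
$$\zeta=((\mu+e)^T\gamma,\ (\mu-e)^T\gamma).$$
The distinct points $\zeta(a),\zeta(b)$ and their midpoint minimize the sum of the coordinates on the convex set $\zeta([a,b])+R^2_+$. So they belong to $\operatorname{Min}([a,b])$ and, by Lemma 4.2, to $\operatorname{Min}([0,1])$.

A line containing three boundary points of a convex set supports that set. Hence $u(a)=u(b)=c_0$, contrary to the uniqueness of the minimizer.

*Step 2. Construction of the tree.*

For $t\in[0,1]$ and $c_0\le c\le u(t)$, let $J_t(c)$ be the largest interval containing $t$ on which $u\ge c$. It contains a time at which $u=c$. By Step 1, $\gamma$ takes the same value at all such times. Denote this value by $w_t(c)$. In particular,
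$$w_t(u(t))=\gamma(t).$$

The function $w_t$ is left continuous. Indeed, if $c_n\uparrow c$, the compact intervals $J_t(c_n)$ decrease to $J_t(c)$. Times of level $c_n$ in these intervals can cluster only at times of level $c$ in $J_t(c)$.

Let $l(s,t)$ be the largest $c\le\min\{u(s),u(t)\}$ such that $w_s=w_t$ on $[c_0,c]$. Then
$$l(s,t)\ge\min_{[s,t]}u,\qquad l(r,t)\ge\min\{l(r,s),l(s,t)\}.\tag{7}$$
By the second inequality,
$$d(s,t)=u(s)+u(t)-2l(s,t)$$
is a 0-hyperbolic pseudometric: its Gromov product, based at a minimizer of $u$, is $l-c_0$.

Let $T$ be the metric quotient and $\pi$ the quotient map. By the first inequality in (7), $\pi$ is continuous. A connected 0-hyperbolic metric space is a real tree (Ref. 16, Chapter 3), so $T$ is a tree.

We have $\pi(s)=\pi(t)$ exactly when $w_s$ and $w_t$ have the same domain and coincide. In that case $\gamma(s)=\gamma(t)$. Thus $\gamma=g\circ\pi$ for some $g$, and $g$ is continuous by compactness.

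*Step 3. If $(a,b)$ is an excursion from a lower half-space, then $\pi(a)=\pi(b)$.*

Let $\lambda\in\operatorname{int}P^*$ be the normal of the half-space. We know that $\gamma(a)=\gamma(b)$, and we must show that $w_a(c)=w_b(c)$ for every $c$. This is clear unless
$$\min_{[a,b]}u<c<u(a).$$
In this case, let $a'$ and $b'$ be the first and last times in $(a,b)$ at which $u=c$. Then
$$w_a(c)=\gamma(a'),\qquad w_b(c)=\gamma(b').$$
For all $\tilde\lambda$ near $\lambda$, we have
$$\tilde\lambda^T\gamma(a')>\tilde\lambda^T\gamma(a),\qquad\tilde\lambda^T\gamma(b')>\tilde\lambda^T\gamma(b).$$

Consider $\zeta=(\tilde\lambda^T\gamma,u)$. On $[a,a']$, the point $\zeta(a')$ is the only minimizer of the second coordinate, but it does not minimize the first. So $\operatorname{Min}([a,a'])$ contains $\zeta(a')$ and at least one other point. By Lemma 4.2, $\zeta(a')\in\operatorname{Min}([a,b])$. Likewise, $\zeta(b')\in\operatorname{Min}([a,b])$.

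Two minimal points with the same second coordinate are equal. Therefore $\tilde\lambda^T\gamma(a')=\tilde\lambda^T\gamma(b')$ for an open set of vectors $\tilde\lambda$, and so $\gamma(a')=\gamma(b')$.

*Step 4. Quasiconvexity along arcs.*

Let $H$ be a lower half-space which meets the curve. By Step 3 and Remark 2.2, the set
$$g^{-1}(H)=\pi(\gamma^{-1}(H))$$
is the image of a trace of $\pi$. It is thus path-connected, and it contains the arc between any two of its points. Hence $\lambda^Tg$ is quasiconvex along arcs for $\lambda\in\operatorname{int}P^*$. By passage to the limit, the same holds for all $\lambda\in P^*$. □

**Remark 4.1.** For $P=\{0\}$, the map $g$ takes every arc into the segment between the images of its ends. The three arcs joining three points of a tree have a common point, so $g(T)$ lies in a line. Thus a plane-filling curve with convex subarcs, as in Ref. 10, is never Hölder continuous of exponent $1/3$.

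## 5. Sharpness of the Exponent 1/3

Below the exponent $1/3$, a convex graph can be lowered by local changes. This gives curves of a different kind, related in spirit to those of Ref. 9.

**Theorem 5.1.** Let $m\ge2$, $P\ne\{0\}$, and $0<\theta<1/3$. There is a hereditarily $P$-convexlike curve $f:[-1,1]\to R^m$ which is Hölder continuous of exponent $\theta$ and is not tree-quasiconvex.

**Proof.** Choose an integer $n\ge2$ with $(4n^3)^\theta\le n$, and put $N=2n^3$.

*Step 1. A hierarchy of bumps.*

Let $\beta$ be the threefold convolution of the indicator function of $[0,1]$. This quadratic spline is $C^1$, is positive exactly on $(0,3)$, and satisfies $|\beta''|\le2$. Splitting each indicator function into $n$ parts gives
$$\beta(r)=n^{-2}\sum_{i,j,l=0}^{n-1}\beta(nr-i-j-l).\tag{8}$$
A *bump of level $k$* is a function $2^{-k}n^{-2k}\beta(n^kr-i)$, with $i$ an integer. Its support has length $3n^{-k}$, and its second derivative is bounded by $2^{1-k}$. By (8), it is a sum of $N$ bumps of level $k+1$, counted with repetition. We call these its children.

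Assign $\beta$ to $[0,1]$, the interval of level zero. Divide each interval of level $k$ into $2N-1$ equal parts. The $N$ odd-numbered closed parts are intervals of level $k+1$. Assign the children of the parent's bump to them in any order.

These intervals define a Cantor set $\Delta$. For $t\in\Delta$, let $\xi(t)$ be the common point of the corresponding nested supports. Extend $\xi$ affinely over the gaps of $\Delta$. Then $\xi$ maps each interval of the construction into the support of its bump.

If $s,t\in\Delta$ are first separated at level $k+1$, then $|s-t|\ge(4n^3)^{-k-1}$. Hence
$$|\xi(s)-\xi(t)|\le3n^{-k}\le3n|s-t|^\theta.$$
The affine extension is therefore Hölder continuous of exponent $\theta$.

*Step 2. A descending convex graph.*

Let $S_t^k$ be the sum of the bumps of those intervals of level $k$ which lie in $[0,t]$. As $k\to\infty$, this sum increases to a limit $S_t\le\beta$. Put
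$$h_t(r)=(N+1)r^2-S_t(r).$$
For $t<1$, we have $S^0_t=0$, and $S_t^k-S_t^{k-1}$ is a sum of at most $N$ bumps of level $k$. Thus $(S_t^k)''\le2N$. Also, $S_1=\beta$. So every $h_t$ is convex, and
$$h_0(r)=(N+1)r^2,\qquad h_1=h_0-\beta.$$
Since $h_t=h_0$ outside $(0,3)$, the slopes of $h_t$ on $[0,3]$ lie in $[0,L]$, where $L=6(N+1)$.

For $s<t$ and every $k$, the difference $h_s-h_t$ is nonnegative. It is at most the sum of the bumps of those intervals of level $k$ which meet $[s,t]$. If $t-s<(2N-1)^{-k}$, there is at most one such interval, so $h_t$ is continuous in $t$. Moreover, the supports of all these bumps lie within $3n^{-k}$ of $\xi([s,t])$. Letting $k\to\infty$, we get
$$h_s=h_t\quad\text{outside }\xi([s,t]).\tag{9}$$

For $-1\le t\le0$, put $h_t=h_0$. Extend $\xi$ continuously and piecewise affinely so that $\xi([-1,0])=[0,3]$. Then (9) still holds. Define
$$\eta(t)=h_t(\xi(t)).$$
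By (9), $|\eta(s)-\eta(t)|$ is at most $2L$ times the length of $\xi([s,t])$. So $\eta$ is also Hölder continuous of exponent $\theta$.

*Step 3. Convexity of the enlarged images.*

Let $r\in\xi([a,b])$, and let $t$ be the last time in $[a,b]$ with $\xi(t)=r$. By (9) and continuity in time,
$$\eta(t)=h_t(r)=h_b(r).$$
At all earlier visits to $r$, we have $\eta\ge h_b(r)$. Therefore,
$$(\xi,\eta)([a,b])+(\{0\}\times R_+)=\{(r,y):r\in\xi([a,b]),\ y\ge h_b(r)\},\tag{10}$$
and this set is convex.

Choose $p\in P$ and $\lambda_0\in\operatorname{int}P^*$ with $\lambda_0^Tp=1$. Since $m\ge2$, there are vectors $e,q$ such that
$$\lambda_0^Te=0,\qquad q^Te=1,\qquad q^Tp=0.$$
By scaling $e$ up and $q$ down, we may assume that $\lambda_\sigma=\lambda_0-\sigma q\in P^*$ for $0\le\sigma\le L$. Put
$$f(t)=\xi(t)e+\eta(t)p.$$
By (10), $f([a,b])+R_+p$ is convex. Adding $P$, we see that $f$ is hereditarily $P$-convexlike. Note that
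$$\lambda_\sigma^Tf=\eta-\sigma\xi.$$

*Step 4. There is no factorization as in Definition 4.1.*

Suppose that $f=g\circ\pi$ is such a factorization through a tree $T$. Let $T_0=\pi([-1,0])$. Each component of $T\setminus T_0$ is open and has a single boundary point. Every arc from the component to $T_0$ passes through this point.

Fix $r\in(0,3)$, and put $\sigma=h_0'(r)$. The set $g(T_0)$ is an arc of a parabola, on which $\lambda_\sigma^Tz$ has the unique minimizer $re+h_0(r)p$. By (10), some $z_r\in T$ satisfies
$$g(z_r)=re+h_1(r)p.$$
Since $h_1(r)<h_0(r)$, the value of $\lambda_\sigma^Tg$ at $z_r$ is less than its minimum on $T_0$.

Let $W_r$ be the component of $T\setminus T_0$ containing $z_r$, and let $v_r$ be its boundary point. Apply quasiconvexity on the arc from $z_r$ to a minimizer of $\lambda_\sigma^Tg$ in $T_0$. It shows that $v_r$ is also such a minimizer. Thus
$$g(v_r)=re+h_0(r)p.$$
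The components $W_r$ are therefore distinct for distinct $r$. This gives uncountably many disjoint nonempty open sets in a compact metric space, which is impossible. □

## 6. Conclusions

For continuous functions and closed pointed convex cones in $R^m$, convexlikeness on every convex subset was characterized by the loop property. On an open domain, it coincides with $*$-quasiconvexity when the derivative has rank at least two on a dense set. Within this class, the quasiconvex theorem of the alternative therefore has no further generalization valid for all compact convex feasible sets and right-hand sides. For differentiable invex functions in this class and polyhedral cones, the property is exactly the common-weight condition (1).

Without a rank condition, the functions that are Hölder continuous of exponent $1/3$ on segments were classified by means of trees. This exponent is sharp for every nonzero cone when $m\ge2$. For $P=\{0\}$, the classification holds as well, but we have not determined the least exponent for which it remains true.
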